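# On the gain from negating the second block row of a saddle point matrix

Claude

*Autonomous unpublished manuscript*

**Summary** Let $\mathcal K$ be a nonsingular symmetric saddle point matrix with semidefinite diagonal blocks, and let $\mathcal A=\mathcal J\mathcal K$ result from negating its second block row. A conjugate gradient (CG) method for $\mathcal A$ exists when $\mathcal Jp(\mathcal A)$ is positive definite for a polynomial $p$, say of degree $d$. We prove that the eigenvalues of $\mathcal A$ and the moduli of those of $\mathcal K$ then agree, one by one, up to the factor $\cot(\pi/(4d+4))$. This factor is independent of the dimension and best possible. For the method of Liesen and Parlett, where $d=1$, it is $1+\sqrt2$. Given $p$ and an interval $[a,b]$ containing the spectrum of $\mathcal A$, we determine the smallest closed inclusion set for the spectrum of $\mathcal K$, and compare the worst-case asymptotic convergence rates of CG and MINRES. For $d=1$ their largest ratio tends to an explicit constant, about $3.17$, as $b/a\to\infty$. For sufficiently large $b/a$ it grows exponentially with $d$.

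**Key words** saddle point problem – eigenvalues – definitizing polynomial – conjugate gradient method – MINRES

*Mathematics Subject Classification:* 65F10, 15A42, 47B50

## 1 Introduction

A linear system in saddle point form can be written with either of the matrices

$$\mathcal K\equiv\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\qquad \mathcal A\equiv\mathcal J\mathcal K=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix},\qquad\text{where}\quad \mathcal J\equiv\begin{bmatrix}I&0\\0&-I\end{bmatrix}.\tag{1.1}$$

Throughout, $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{m\times m}$ are symmetric positive semidefinite, $B\in\mathbb R^{m\times n}$, and $\mathcal K$ is nonsingular. We allow $n=0$ or $m=0$. The matrix $\mathcal K$ has $n$ positive and $m$ negative eigenvalues, and its standard Krylov subspace solver is MINRES.

Liesen and Parlett [9] observed that $\mathcal A$ is symmetric with respect to $\mathcal Jp(\mathcal A)$ for every real polynomial $p$. Extending [4,1], they characterized when $\mathcal J(\mathcal A-\gamma I)$ is positive definite, and constructed a CG method for this case. More general conditions for a real spectrum and a suitable inner product are given in [10]. In [9], polynomials of higher degree are set aside as too costly. The authors also caution that negation alone is unlikely to accelerate convergence much, since it does not change the singular values. The convergence of CG, however, is governed by the *eigenvalues* of the nonnormal matrix $\mathcal A$. How much better than those of $\mathcal K$ can they be?

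We show that the answer is determined by the degree of $p$. If $\mathcal Jp(\mathcal A)>0$ and $\deg p\le d$, then negation changes the modulus of each eigenvalue by at most the factor

$$c_d\equiv\cot\frac{\pi}{4(d+1)},\tag{1.2}$$

and no smaller factor will do. We then compare the worst-case asymptotic convergence rates of CG and MINRES over all systems with a given $p$ and with the spectrum of $\mathcal A$ in $[a,b]$. For $d=1$ the caution in [9] is justified: as $b/a\to\infty$, the largest gain tends to about $3.17$. Higher degrees behave differently. The largest gain is exponential in $d$ when $b/a$ is large enough, and a degree of order $\ln(b/a)$ is necessary and sufficient for a gain of order $\sqrt{b/a}$.

The closest earlier result we know of is due to Davies and Simon [2, Theorem 6.3]. If a nonsingular $N\times N$ matrix $M$ has a positive semidefinite Hermitian part, then $\|M^{-1}\|\min_j|\lambda_j(M)|\le\cot(\pi/(4N))$, and this is sharp. Their argument also allows $N$ to be the degree of the minimal polynomial. Applied to $\mathcal A$ and $\mathcal A^{-1}$, it compares the two extreme eigenvalues and singular values, with a factor that grows with the number of distinct eigenvalues. Our bound replaces that number by $d+1$ and covers the whole spectrum. For the different problem of Kreiss bounds, Nguyen-Cung and Nguyen [11] recently replaced the dimension of a $\mathcal J$-symmetric matrix by $2\min\{n,m\}+1$, which is still large in typical saddle point problems. The effect of negation in the special case $A=\alpha I$, $C=0$, where all eigenvalues are explicit, was studied by Fischer et al. [4].

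Section 2 proves the eigenvalue bounds. Section 3 constructs matrices showing that they are sharp, and derives the exact inclusion set for the spectrum of $\mathcal K$. Section 4 compares the two iterative methods.

*Notation.* We write $\mathrm i$ for the imaginary unit, $\|\cdot\|$ for the Euclidean norm, and $\kappa(\mathcal K)=\|\mathcal K\|\|\mathcal K^{-1}\|$. As in [9], $\widehat\kappa(\mathcal A)=\lambda_{\max}(\mathcal A)/\lambda_{\min}(\mathcal A)$. A real polynomial $p$ is called *definitizing* for $\mathcal A$ if $\mathcal Jp(\mathcal A)>0$.

## 2 Analysis of the eigenvalues of $\mathcal A$ and $\mathcal K$

We begin with a standard fact from indefinite linear algebra; cf. [5].

**Lemma 2.1** *If $p$ is definitizing for $\mathcal A$, then there is a real matrix $X=[x_1,\dots,x_{n+m}]$ with*

$$\mathcal AX=X\operatorname{diag}(\lambda_k),\qquad X^T\mathcal JX=\mathcal J\equiv\operatorname{diag}(\varepsilon_k),\tag{2.1}$$

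*where $\lambda_k>0$ and $\varepsilon_kp(\lambda_k)>0$ for all $k$. Conversely, if (2.1) holds, then every real polynomial with these signs is definitizing.*

*Proof* The matrix $\mathcal A$ is symmetric in the inner product given by $\mathcal Jp(\mathcal A)$, so it has a real eigenvector basis that is orthogonal in this inner product. Since $x_j^T\mathcal Jp(\mathcal A)x_k=p(\lambda_k)x_j^T\mathcal Jx_k$, scaling and reordering give (2.1) and the signs. Moreover, $\lambda_k\|x_k\|^2=x_k^T(A\oplus C)x_k\ge0$ and $\lambda_k\neq0$. The converse follows from $X^T\mathcal Jp(\mathcal A)X=\operatorname{diag}(\varepsilon_kp(\lambda_k))$. □

We call $\varepsilon_k$ the *type* of $\lambda_k$. From (2.1),

$$(\mathcal K+z\mathcal J)^{-1}=\sum_k\frac{\varepsilon_k\,x_kx_k^T}{z+\lambda_k}.\tag{2.2}$$

Let $\lambda_1^+\ge\dots\ge\lambda_n^+$ and $\lambda_1^-\ge\dots\ge\lambda_m^-$ be the eigenvalues of $\mathcal A$ of positive and of negative type. Let $\mu_1^+\ge\dots\ge\mu_n^+$ and $\mu_1^-\ge\dots\ge\mu_m^-$ be the moduli of the positive and of the negative eigenvalues of $\mathcal K$. Together these are the singular values of $\mathcal A$. We refer to the $(\lambda_j^+,\mu_j^+)$ and $(\lambda_j^-,\mu_j^-)$ as the *pairs* of $\mathcal A$.

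Two operations preserve the form (1.1).

*Exchange.* Replacing $(A,B,C)$ by $(C,-B^T,A)$ gives matrices that are permutation similar to $\mathcal A$ and $-\mathcal K$. The polynomial $-p$ is definitizing, and the pairs are the same, with their types reversed.

*Inversion.* The matrix $\mathcal J\mathcal A^{-1}=\mathcal J\mathcal K^{-1}\mathcal J$ is symmetric, and $\mathcal A^{-1}$ has a positive semidefinite symmetric part. Hence $\mathcal A^{-1}$ has the same form as $\mathcal A$. The polynomial $\zeta^{\deg p}p(1/\zeta)$ is definitizing for it, and each pair $(\lambda,\mu)$ becomes $(1/\lambda,1/\mu)$.

The next lemma turns a Rayleigh quotient of $\mathcal K$ into the phase of a scalar function with nonnegative real part. The construction is modeled on the Livšic characteristic function of a dissipative operator.

**Lemma 2.2** *Let $\sigma>0$. To each $q\in\mathbb C^{n+m}$ one can assign a vector $w$, depending linearly on $q$, and a number $\alpha\ge0$, so that*

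$$f(z)\equiv\alpha-w^*(\mathcal K+z\mathcal J)^{-1}w$$

*satisfies $\operatorname{Re}f(z)\ge0$ for $\operatorname{Re}z\ge0$, and*

$$\operatorname{Im}f(\mathrm i\sigma)-\operatorname{Re}f(\mathrm i\sigma)\ \ge\ q^*(\mathcal K-\sigma I)q.\tag{2.3}$$

*Here $\mathcal A$ is assumed to have positive eigenvalues, so that the inverse exists.*

*Proof* Subscripts 1 and 2 denote the two blocks of a vector. First let $w$ be any vector with $w_1=Av$ for some $v\in\mathbb C^n$, and put $\alpha=v^*Av$. For $\operatorname{Re}z\ge0$ let $y=(\mathcal K+z\mathcal J)^{-1}w$. Then $(\mathcal A+zI)y=\mathcal Jw$, and so

$$\operatorname{Re}\,y^*\mathcal Jw=y_1^*Ay_1+y_2^*Cy_2+\|y\|^2\operatorname{Re}z.$$

The vector $w+\mathcal Jw$ has the blocks $2Av$ and $0$. Therefore

$$\operatorname{Re}f(z)=(v-y_1)^*A(v-y_1)+y_2^*Cy_2+\|y\|^2\operatorname{Re}z\ \ge\ 0.\tag{2.4}$$

From $w^*y=y^*(\mathcal K+\bar z\mathcal J)y$ we obtain

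$$\operatorname{Im}f(z)=(\|y_1\|^2-\|y_2\|^2)\operatorname{Im}z.\tag{2.5}$$

Now, given $q$, define

$$h=Aq_1+B^Tq_2,\quad y_1=\frac{h}{\mathrm i\sigma},\quad y_2=-q_2,\quad v=q_1+y_1,\quad w=(\mathcal K+\mathrm i\sigma\mathcal J)y.$$

Then $w$ is linear in $q$, and $w_1=Ay_1-B^Tq_2+h=Av$. By (2.4) and (2.5), the left hand side of (2.3) equals

$$\|h\|^2/\sigma-\sigma\|q_2\|^2-q_1^*Aq_1-q_2^*Cq_2.$$

Inserting $\|h\|^2/\sigma\ge2\operatorname{Re}q_1^*h-\sigma\|q_1\|^2$ gives (2.3). □

The phase of such a function is bounded in terms of the sign changes of its residues, however many poles it has.

**Lemma 2.3** *Let $f(z)=\alpha-\sum_{k=1}^r\rho_k/(z+t_k)$, with $\alpha>0$, $t_1>\dots>t_r>0$, and real $\rho_k\ne0$. Suppose that $\operatorname{Re}f(z)>0$ for $\operatorname{Re}z\ge0$, and put $\rho_0=-1$. Then, for all $\sigma>0$,*

$$\arg f(\mathrm i\sigma)\ \le\sum_{k:\ \rho_{k-1}\rho_k<0}\arctan\frac{t_k}{\sigma}.$$

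*Proof* Write $f(z)=\alpha\prod_k(z+\tau_k)/(z+t_k)$, where necessarily $\operatorname{Re}\tau_k>0$. For $\operatorname{Re}\tau>0$ let $\vartheta(\tau)=-\arg(1-\mathrm i\tau/\sigma)\in(0,\pi)$. For real $\tau$ this is $\arctan(\tau/\sigma)$. We have

$$\arg f(\mathrm i\sigma)=\sum_k\vartheta(t_k)-\sum_k\vartheta(\tau_k),\tag{2.6}$$

because both sides are continuous in $\sigma$, agree modulo $2\pi$, and vanish as $\sigma\to\infty$.

Put $t_0=\infty$. If $\rho_{k-1}\rho_k>0$, then $f(-t)=\alpha+\sum_j\rho_j/(t-t_j)$ has opposite signs near the two ends of $(t_k,t_{k-1})$. This interval thus contains some $\tau_j$, and $\vartheta(t_k)-\vartheta(\tau_j)<0$. Different $k$ give different $\tau_j$. Dropping these differences from (2.6), together with the remaining terms $-\vartheta(\tau_j)<0$, proves the claim. □

We can now prove our main result.

**Theorem 2.4** *Let $p$ be definitizing for $\mathcal A$, and let $\Gamma$ be the set of points in $(\lambda_{\min}(\mathcal A),\lambda_{\max}(\mathcal A))$ at which $p$ changes sign. Then every pair $(\lambda,\mu)$ of $\mathcal A$ satisfies*

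$$\arctan\frac\lambda\mu+\sum_{\gamma\in\Gamma,\ \gamma<\lambda}\arctan\frac\gamma\mu\ \ge\ \frac\pi4,\tag{2.7}$$

$$\arctan\frac\mu\lambda+\sum_{\gamma\in\Gamma,\ \gamma>\lambda}\arctan\frac\mu\gamma\ \ge\ \frac\pi4.\tag{2.8}$$

*Proof* By inversion it suffices to prove (2.7), and by exchange we may assume that $(\lambda,\mu)=(\lambda_j^+,\mu_j^+)$. Fix $\sigma\in(0,\mu)$.

Orthonormal eigenvectors of $\mathcal K$ for $\mu_1^+,\dots,\mu_j^+$ span a complex space of dimension $j$. This space contains a $q\ne0$ for which the vector $w$ of Lemma 2.2 is orthogonal to the $j-1$ columns of $X$ belonging to $\lambda_1^+,\dots,\lambda_{j-1}^+$. The right hand side of (2.3) is positive. After increasing $\alpha$ slightly, we therefore have $\alpha>0$, $\operatorname{Re}f>0$ in the closed right half plane, and

$$\arg f(\mathrm i\sigma)>\pi/4.$$

By (2.2), $f(z)=\alpha-\sum_k\varepsilon_k|x_k^Tw|^2/(z+\lambda_k)$. Combine equal poles and delete vanishing terms. Then $f$ has the form in Lemma 2.3, and $\rho_k$ has the sign of $p(t_k)$. By the choice of $q$, we have $t_k\le\lambda$ whenever $\rho_k>0$.

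The first index $k$ with $\rho_{k-1}\rho_k<0$ has $\rho_k>0$, and hence $t_k\le\lambda$. For each later index of this kind, $(t_k,t_{k-1})$ contains a point $\gamma\in\Gamma$ with $\gamma<\lambda$, and these points are distinct. Lemma 2.3 yields

$$\frac\pi4<\arctan\frac\lambda\sigma+\sum_{\gamma\in\Gamma,\ \gamma<\lambda}\arctan\frac\gamma\sigma .$$

Now let $\sigma\to\mu$. □

**Corollary 2.5** *If $\mathcal A$ has a definitizing polynomial of degree at most $d$, then every pair satisfies $c_d^{-1}\le\mu/\lambda\le c_d$. In particular,*

$$\widehat\kappa(\mathcal A)\ \ge\ \kappa(\mathcal K)/c_d^2.\tag{2.9}$$

*If $\mathcal J(\mathcal A-\gamma I)>0$, then for all $j$*

$$\lambda_j^+\le\mu_j^+\le(\sqrt2+1)\lambda_j^+,\qquad(\sqrt2-1)\lambda_j^-\le\mu_j^-\le\lambda_j^-.\tag{2.10}$$

*Proof* The left hand sides of (2.7) and (2.8) have at most $d+1$ terms, of which the first is the largest. For (2.10), use in addition that $\lambda_k^-<\gamma<\lambda_j^+$ for all $j,k$. □

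The two inequalities in (2.10) with constant one also follow from interlacing for definite pencils [8]. It is the other two that limit the benefit of negation. They show that the quantity $\widehat\kappa(\mathcal A)$ in the error bounds of [9] is never below $\kappa(\mathcal K)/(3+2\sqrt2)$. Symmetric preconditioning with a positive definite block diagonal matrix preserves the form (1.1), so the results apply equally to the preconditioned matrices whenever these have a definitizing polynomial.

## 3 Sharpness of the bounds

Our extremal matrices have a symmetric part of rank one. They come from the classical partial fraction expansion for the even and odd parts of a stable polynomial (Hermite–Biehler, Foster).

**Lemma 3.1** *Let $t_1>\dots>t_N>0$ and $\psi(\omega)\equiv\sum_j\arctan(t_j/\omega)$. There is a matrix $\mathcal A$ as in (1.1), with $n=\lceil N/2\rceil$, $m=\lfloor N/2\rfloor$, $C=0$ and $B$ of full rank, whose eigenvalues are $t_1,\dots,t_N$. The eigenvalue $t_j$ has type $(-1)^{j-1}$, and is paired with the solution $\mu_j>0$ of $\psi(\mu_j)=(2j-1)\pi/4$.*

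*Proof* Write $\prod_j(\omega+\mathrm it_j)=E(\omega)+\mathrm iF(\omega)$ with real polynomials $E$ and $F$. Then $E$ is monic of degree $N$ and has the parity of $N$. The function $F/E$ is odd, vanishes at infinity, and equals $\tan\psi$ on $(0,\infty)$.

Since $\psi$ decreases from $N\pi/2$ to $0$, the polynomial $E$ has $m$ distinct positive zeros $\beta_1,\dots,\beta_m$. Its other zeros are their negatives and, for odd $N$, $\beta_n\equiv0$. As $\tan\psi(\omega)\to+\infty$ for $\omega\downarrow\beta_k$, we have

$$\frac{F(\omega)}{E(\omega)}=\sum_{k=1}^n\frac{h_k^2\,\omega}{\omega^2-\beta_k^2}\qquad\text{with } h_k>0.$$

Let $A=hh^T$ and $C=0$, and let $B\in\mathbb R^{m\times n}$ be diagonal with entries $\beta_1,\dots,\beta_m$. Eliminating the second block and using the determinant formula for a rank one update gives

$$\det(\omega I-\mathcal K)=E(\omega)-F(\omega),$$

$$\det(\mathrm i\omega I+\mathcal A)=\mathrm i^N\bigl(E(\omega)-\mathrm iF(\omega)\bigr)=\prod_j(\mathrm i\omega+t_j).$$

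Hence $\mathcal K$ has the eigenvalues $(-1)^{j-1}\mu_j$, and $\mathcal A$ has the eigenvalues $t_j$. The latter are distinct, so the eigenvectors are $\mathcal J$-orthogonal and (2.1) and (2.2) hold.

To find the types, let $\widehat h$ have the blocks $h$ and $0$. From $\mathcal A-2\widehat h\widehat h^T=-\mathcal A^T$ and $\mathcal J\widehat h=\widehat h$ we get

$$1-2\widehat h^T(\mathcal K+z\mathcal J)^{-1}\widehat h=\frac{\det(zI-\mathcal A^T)}{\det(zI+\mathcal A)}=\prod_j\frac{z-t_j}{z+t_j}.$$

The residue of the product at $-t_j$ has the sign $(-1)^j$. By (2.2), $t_j$ has type $(-1)^{j-1}$. □

**Corollary 3.2** *For every $d\ge1$, the constants $c_d^{-1}$, $c_d$ and $c_d^2$ in Corollary 2.5 are best possible, even for matrices of order $d+1$ with $A>0$, $C=0$, and $B$ of full rank $m\le n$.*

*Proof* Take $N=d+1$ in Lemma 3.1. A monic polynomial of degree $d$ with one zero in each interval $(t_{j+1},t_j)$ is definitizing. If all $t_j\to1$, then $\mu_1\to c_d$ and $\mu_N\to c_d^{-1}$. Adding a sufficiently small positive multiple of $I$ to $A$ preserves $\mathcal Jp(\mathcal A)>0$, and changes all eigenvalues arbitrarily little. □

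For $d=1$ the limiting matrices are

$$\mathcal A=\begin{bmatrix}2&1\\-1&0\end{bmatrix},\qquad\mathcal K=\begin{bmatrix}2&1\\1&0\end{bmatrix},$$

with eigenvalues $1,1$ and $1\pm\sqrt2$. For general $d$ the limit of $\mathcal A$ is unitarily similar to the extremal triangular Toeplitz matrix of [2].

Theorem 2.4 is also sharp for each individual polynomial. Fix $0<a<b$ and a real polynomial $p\ne0$. Let $\mathcal S(p,a,b)$ be the class of all $\mathcal K$ as in (1.1), of any order, for which $p$ is definitizing and the spectrum of $\mathcal A$ lies in $[a,b]$.

Let $\gamma_1<\dots<\gamma_s$ be the sign changes of $p$ in $(a,b)$, and put $\gamma_0=a$, $\gamma_{s+1}=b$. For $k=0,\dots,s$ let $\eta_k=\pm1$ be the sign of $p$ on $(\gamma_k,\gamma_{k+1})$, apart from zeros, and define $l_k,u_k>0$ by

$$\sum_{j=k}^{s}\arctan\frac{l_k}{\gamma_j}=\frac\pi4,\qquad\sum_{j=1}^{k+1}\arctan\frac{\gamma_j}{u_k}=\frac\pi4.\tag{3.1}$$

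Both sequences increase with $k$, and

$$\gamma_k/c_s\le l_k\le\gamma_k,\qquad\gamma_{k+1}\le u_k\le c_s\gamma_{k+1}.\tag{3.2}$$

**Theorem 3.3** *The closure of the union of the spectra of all $\mathcal K\in\mathcal S(p,a,b)$ is*

$$\Omega\equiv\bigcup_{k=0}^s\eta_k\,[l_k,u_k].$$

*Proof* If $(\lambda,\mu)$ is a pair with $\lambda\in[\gamma_k,\gamma_{k+1}]$, then its type is $\eta_k$, and Theorem 2.4 gives $l_k\le\mu\le u_k$. Thus all the spectra lie in $\Omega$.

Conversely, matrices of order one give a dense subset of $\eta_k[\gamma_k,\gamma_{k+1}]$. Apply Lemma 3.1 to points slightly below $\gamma_{k+1},\dots,\gamma_1$, followed by an exchange if necessary. This gives a member of the class with a pair of type $\eta_k$ arbitrarily close to $(\gamma_{k+1},u_k)$. Points slightly above $\gamma_s,\dots,\gamma_k$ likewise give a pair close to $(\gamma_k,l_k)$. It remains to show that, for a pair $(\lambda,\mu)$, every value between $\lambda$ and $\mu$ also occurs.

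Take $X$ from (2.1) and let $P=(XX^T)^{1/2}$. From $X^{-1}=\mathcal JX^T\mathcal J$ we get $\mathcal JP^2\mathcal J=P^{-2}$, and hence $\mathcal JP^\tau\mathcal J=P^{-\tau}$. Put $\mathcal A_\tau=P^{-\tau}\mathcal AP^\tau$. For $\tau\in[0,1]$ the matrix $\mathcal J\mathcal A_\tau=P^\tau\mathcal KP^\tau$ is symmetric, and $\mathcal Jp(\mathcal A_\tau)=P^\tau\mathcal Jp(\mathcal A)P^\tau>0$. Since $P^{-1}X$ is orthogonal, $\mathcal A_1$ is symmetric positive definite.

For each complex vector $v$, the function $\tau\mapsto\operatorname{Re}v^*\mathcal A_\tau v$ is bounded and harmonic in the strip $0\le\operatorname{Re}\tau\le1$. It is nonnegative on both boundary lines, because imaginary powers of $P$ are unitary. Hence it is nonnegative in the strip. The diagonal blocks of $\mathcal A_\tau$ are therefore positive semidefinite for $\tau\in[0,1]$, and $\mathcal J\mathcal A_\tau\in\mathcal S(p,a,b)$.

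Along this path $\lambda$ is fixed and $\mu$ varies continuously. At $\tau=1$ the off-diagonal blocks vanish, so that $\mu=\lambda$. □

## 4 Comparison of CG and MINRES

### 4.1 The gain

For a compact real set $E$ with $0\notin E$, let $\delta_k(E)$ be the minimum of $\max_E|q|$ over all polynomials $q$ of degree at most $k$ with $q(0)=1$. For a symmetric matrix with spectrum $E$, this is the largest possible relative residual norm of MINRES at step $k$ [6].

The value $\delta_k(\Omega)$ is already attained on a subset of $k+1$ points. The class $\mathcal S(p,a,b)$ is closed under blockwise direct sums, so by Theorem 3.3 these points can be approximated by eigenvalues of a single member. Thus *the supremum of the relative MINRES residual norm at step $k$, over $\mathcal S(p,a,b)$ and all right hand sides, is exactly $\delta_k(\Omega)$.*

By Lemma 2.1, CG for $\mathcal A$ in the inner product $\mathcal Jp(\mathcal A)$ is well defined, and as in [9] it minimizes the error in the $\mathcal Jp(\mathcal A)\mathcal A$-norm. Its worst-case relative error over the class is $\delta_k([a,b])$, as diagonal matrices show. The cost of a step need not grow with $\deg p$. One can update $p(\mathcal A)$ times the residual and $p(\mathcal A)$ times the direction vector by the CG recurrences themselves, using two products with $\mathcal A$ per step in all.

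We use some standard facts from potential theory [3,12]. For a finite union $E$ of nondegenerate compact intervals, let $g_E$ be the Green's function of its complement with pole at infinity. It is positive and harmonic off $E$, it decreases when $E$ grows, and

$$\lim_{k\to\infty}\delta_k(E)^{1/k}=e^{-g_E(0)}.$$

With $\kappa\equiv b/a$ we have $g_{[a,b]}(0)=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. For $E=[e_1,e_2]\cup[e_3,e_4]$ with $e_2<0<e_3$,

$$g_E(0)=\int_{e_2}^0(c-t)W(t)\,dt=\int_0^{e_3}(t-c)W(t)\,dt,\qquad W(t)\equiv\prod_{j=1}^4|t-e_j|^{-1/2},\tag{4.1}$$

where $c$ is the mean of $t$ over $(e_2,e_3)$ with weight $W$.

Asymptotically, and in the respective worst cases, MINRES needs $g_{[a,b]}(0)/g_\Omega(0)$ times as many steps per digit as CG. We define the *gain* as

$$G(d,\kappa)\equiv\sup_{p\neq0,\ \deg p\le d}\ \frac{g_{[a,b]}(0)}{g_\Omega(0)}.$$

By scaling we may take $a=1$ and $b=\kappa$.

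### 4.2 Polynomials of degree one

**Theorem 4.1** *Let $I_j(x)\equiv\int_0^1t^j\,[t(1-t^2)(1-xt)]^{-1/2}\,dt$. Then*

$$\lim_{\kappa\to\infty}G(1,\kappa)=\sqrt{1+\sqrt2}\ \frac{I_0(\sqrt2-1)}{I_1(\sqrt2-1)}\approx3.17.$$

*Proof* If $p$ has no zero in $(1,\kappa)$, the ratio of the rates is one. Otherwise let $\gamma$ be the zero. Up to a reflection, $\Omega=[-\gamma,-l]\cup[\gamma,u]$, where

$$\arctan l+\arctan\frac l\gamma=\frac\pi4=\arctan\frac\gamma u+\arctan\frac\kappa u.$$

The map $z\mapsto-\kappa/z$ takes this set to the one for $\kappa/\gamma$, and interchanges $0$ and $\infty$. By conformal invariance and symmetry of the Green's function, it preserves $g_\Omega(0)$. We may thus assume that $\gamma\ge\sqrt\kappa$. Then $l\to1$ and $\epsilon\equiv l/\gamma\to0$ as $\kappa\to\infty$, uniformly in $\gamma$.

Put $x=\gamma/u$. Then $\kappa/u=(1-x)/(1+x)$ and $0<x<\sqrt2-1$, and $x\to\sqrt2-1$ as $\gamma/\kappa\to1$. Apply (4.1) to $\Omega/\gamma=[-1,-\epsilon]\cup[1,1/x]$. In the gap,

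$$W(t)=\sqrt x\,[(t+\epsilon)(1-t^2)(1-xt)]^{-1/2}.$$

Uniformly in $x$ we obtain $c=I_1(x)/I_0(x)+o(1)$ and $g_\Omega(0)=2c\sqrt{x\epsilon}\,(1+o(1))$. Since $x\epsilon=l/u$, the ratio of the rates is $R(x)(1+o(1))$, where

$$R(x)\equiv\sqrt{\frac{1+x}{1-x}}\ \frac{I_0(x)}{I_1(x)}>1.$$

Finally, $I_0'\ge0$ and $I_1'\le I_1/(2(1-x))$ imply

$$\frac{R'(x)}{R(x)}\ge\frac1{1-x^2}-\frac1{2(1-x)}>0.$$

The supremum therefore tends to $R(\sqrt2-1)$. □

### 4.3 Polynomials of higher degree

We need two consequences of Harnack's inequality.

**Lemma 4.2** *Let $g$ be positive and harmonic in $(\mathbb C\setminus\mathbb R)\cup(x,y)$.*

*(1) If $x=-y$, then $g(\mathrm iy)\le(1+\sqrt2)\,g(0)$.*

*(2) If $0<x<y$, then $g(\mathrm iy)\le(2+2\sqrt2)\sqrt{y/x}\ g(\mathrm ix)$.*

*Proof* The function $\zeta=\sqrt{(z-x)/(y-z)}$ maps the domain onto the right half plane. There the values of a positive harmonic function at $\zeta_1$ and $\zeta_2$ differ by at most the factor $H\ge1$ given by

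$$H+H^{-1}=2+\frac{|\zeta_1-\zeta_2|^2}{\operatorname{Re}\zeta_1\operatorname{Re}\zeta_2}.$$

In case (1) the points are $1$ and $e^{\mathrm i\pi/4}$, so $H=1+\sqrt2$.

In case (2) let $\theta=\pi/4-\arctan(x/y)$. The images of $\mathrm ix$ and $\mathrm iy$ both have the argument $(\pi-\theta)/2$. The ratio $r<1$ of their moduli satisfies $r^2=\cos2\theta=2xy/(x^2+y^2)$. Hence

$$H\le2+\frac{(1-r)^2}{r\sin^2(\theta/2)}=2+\frac{4(1+\cos\theta)}{1+r}\Bigl(\frac1r-1\Bigr).$$

Since $\cos\theta\le(1+r)/\sqrt2$, the factor in front of the last parenthesis is at most $4+2\sqrt2$. Inserting $1/r\le(\sqrt{y/x}+1)/\sqrt2$ proves (2). □

**Theorem 4.3** *Let $\varphi=(1+\sqrt5)/2$.*

*(1) If $d\ge3$ and $\kappa\ge\varphi^{2d}$, then $G(d,\kappa)\ge\varphi^{d-3}$.*

*(2) If $d\ge0$ and $\kappa\ge4$, then $G(d,\kappa)\le50\,(d+1)\,11^d$.*

*Proof* (1) Let $p$ be monic with the zeros $\gamma_k=\varphi^{2k}$ for $1\le k<d$, and $\gamma_d=\varphi^{2d-1}$. The identity $\arctan\varphi^{-1}+\arctan\varphi^{-3}=\pi/4$ and (3.1) give

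$$u_k\ge\varphi^{2k+3}\quad(1\le k\le d-2),\qquad l_k\le\varphi^{2k-1}\quad(1\le k\le d).$$

Thus $[l_k,u_k]$ meets $[l_{k+2},u_{k+2}]$ for $1\le k\le d-2$, and consequently

$$\Omega\supset E\equiv[-M,-L]\cup[L,\kappa],\qquad L=\varphi^3,\quad M=\varphi^{2d-1}.$$

Use the first integral in (4.1) if $c\le0$, and the second one otherwise. In both cases,

$$g_\Omega(0)\le g_E(0)\le\frac1{\sqrt{(M-L)(\kappa-L)}}\int_0^L\frac{t\,dt}{\sqrt{L^2-t^2}}\le\frac{2\varphi^{4-d}}{\sqrt{3\kappa}},$$

because $M-L\ge\varphi^{2d-2}$ and $\kappa-L\ge3\kappa/4$. Since $g_{[1,\kappa]}(0)\ge2/\sqrt\kappa$, the gain is at least $\sqrt3\,\varphi^{d-4}\ge\varphi^{d-3}$.

(2) Let $p$ have $s\le d$ sign changes in $(1,\kappa)$, and write $g=g_\Omega$, $l=l_0$, $u=u_s$. From $\Omega\subset[-u,u]\setminus(-l,l)$ and Lemma 4.2 (1),

$$g(\mathrm iu)\ge g_{[-u,u]}(\mathrm iu)=\ln(1+\sqrt2),\qquad g(\mathrm il)\le(1+\sqrt2)\,g(0).\tag{4.2}$$

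It remains to bound the growth of $g(\mathrm it)$ for $l\le t\le u$.

Put $u_{-1}=1$ and $l_{s+1}=\kappa$. The intervals $V_k=(u_{k-1},l_{k+1})\subset(\gamma_k,\gamma_{k+1})$, $0\le k\le s$, are disjoint, and some may be empty. The set $-\eta_kV_k$ does not meet $\Omega$. Hence Lemma 4.2 (2) applies to each nonempty $V_k$, after a reflection in the imaginary axis if necessary.

On each component $[x,y]$ of $Z\equiv[l,u]\setminus\bigcup_kV_k$ we use instead Harnack's inequality in the upper half plane, $g(\mathrm iy)\le(y/x)\,g(\mathrm ix)$. Multiplying these bounds gives

$$\frac{g(\mathrm iu)}{g(\mathrm il)}\le(2+2\sqrt2)^{d+1}\sqrt{\frac ul}\ \exp\Bigl(\frac12\int_Z\frac{dt}t\Bigr).\tag{4.3}$$

The set $Z$ is covered by the intervals $[\gamma_{k+1},u_k]$ and $[l_k,\gamma_k]$, $0\le k\le s$. Since $\arctan t\le t$, we have $u_k\le v_k\equiv\frac4\pi(\gamma_1+\dots+\gamma_{k+1})$. The intervals of the first kind are therefore covered by $[\gamma_1,v_0]$ and the intervals $[\max\{\gamma_{k+1},v_{k-1}\},v_k]$, $1\le k\le s$. The ratio of the endpoints is $4/\pi$ for the former, and at most $1+4/\pi$ for each of the latter. The same argument for the reciprocals treats the intervals of the second kind. Thus

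$$\exp\Bigl(\frac12\int_Z\frac{dt}t\Bigr)\le\frac4\pi\Bigl(1+\frac4\pi\Bigr)^d.$$

By (3.2), $\sqrt{u/l}\le c_d\sqrt\kappa\le\frac4\pi(d+1)\sqrt\kappa$. Moreover, $(2+2\sqrt2)(1+4/\pi)<11$. Now (4.2) and (4.3) yield

$$\frac1{g(0)}\le\frac{32(1+\sqrt2)^2}{\pi^2\ln(1+\sqrt2)}\,(d+1)\,11^d\sqrt\kappa\ \le\ 22\,(d+1)\,11^d\sqrt\kappa.$$

For $\kappa\ge4$ we have $g_{[1,\kappa]}(0)\le2\ln3/\sqrt\kappa$, which completes the proof. □

For fixed $d$, item (2) shows that MINRES for $\mathcal K$ already needs asymptotically only $O(\sqrt\kappa)$ steps per digit, although $\mathcal K$ is indefinite. By item (1), a degree of about $\ln\kappa/(2\ln\varphi)$ admits classes on which MINRES needs order $\kappa$ steps per digit, while CG needs order $\sqrt\kappa$. By item (2), such a gain is impossible with degree $o(\ln\kappa)$.

## 5 Concluding remarks

Whenever $\mathcal Jp(\mathcal A)$ is positive definite, the degree of $p$ limits what negation can achieve, whatever the size of the problem. With degree one, the eigenvalue ratio $\widehat\kappa(\mathcal A)$ improves on $\kappa(\mathcal K)$ by at most the factor $3+2\sqrt2$, and the worst-case rate for ill conditioned classes improves by at most a factor of about $3.17$. With higher degrees these factors can grow quadratically and exponentially, respectively. The eigenvalue bounds and the constant in Theorem 4.1 are exact. We have not determined the exact base of the exponential, which lies between $\varphi$ and $11$.

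The gain compares worst cases over a class, in exact arithmetic, with each method measured in the norm it minimizes. On an individual system, for example one with tightly clustered eigenvalues, the ratio of the iteration counts may be different. Block triangular preconditioners of Bramble–Pasciak type [7] do more than negate a block row, and our comparison does not cover them. Finally, Theorem 4.3 gives a reason to look for problems and preconditioners with a definitizing polynomial of moderate degree. Finding such a polynomial cheaply is a question we have not addressed.
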